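# How fast uncorrelated jumps must decay at a concentration point: a $q^{-\log_2 3}$ law for scalar stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable scalar linear stochastic equation of random structure, perturbed by nonlinear jumps that accumulate at a finite time. The jumps vanish at the origin, are centered, and have squared Lipschitz constants $O(k^{-\alpha})$. If they are independent, every $\alpha>1$ preserves stability. We assume only that their mixed moments up to order $q$ are those of independent jumps. For $q=2^s$ the critical value of $\alpha$ is then exactly $1+1/(2\cdot3^s-1)$. For every $q\ge2$ it exceeds $1$ by an amount of order $q^{-\log_23}$. The lower bound comes from a system, driven by $q$-wise independent signs, that explodes at the concentration point.

## 1. Introduction

A system whose jump times increase to a finite limit receives infinitely many impulses before its drift can damp them. Its stability depends on how quickly the jumps decrease. Lukashiv, Malyk, Chepeleva and Nazarov [1] study such systems under the condition $\sum L_k<\infty$, where $L_k$ is the squared Lipschitz constant of the $k$-th jump. For existence they also require summable uniform bounds on the jumps, following [2], and for stability they postulate a Lyapunov function. Stabilization is treated in [3]. We ask how much independence between the jumps would allow $\sum L_k<\infty$ to work without these extra hypotheses.

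Consider the recursion $x_k=x_{k-1}+G_k(x_{k-1})$, with centered jumps, $G_k(0)=0$ and $L_k=k^{-\alpha}$, $\alpha>1$. If the jumps are independent, then $x_k$ is a martingale with $\mathbf Ex_k^2\le x_0^2\prod(1+L_j)$, and zero is stable. If the jumps are linear, orthogonality is enough, by the Menshov–Rademacher theorem. Lyons and Yang [4] strengthened that theorem by lifting orthogonal series to rough paths, which covers equations driven by finitely many fixed smooth vector fields. Walks with limited independence are studied in [5, 6]. For them, 4-wise independence already restores a maximal inequality of Kolmogorov type [6].

These results suggest that a few orders of independence should suffice. For the Lipschitz jumps admitted in [1], no finite number of independent-looking mixed moments does. In dimension one, with moments up to order $q=2,4,8,\dots$, the critical values of $\alpha$ are
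$$\tfrac65,\quad \tfrac{18}{17},\quad \tfrac{54}{53},\quad\dots$$

Several tools are borrowed. The dyadic expansion in Section 4 is the sewing argument [7]. The norms in Section 3 are of the kind used for $U$-statistics [8]. The last correction in Section 5 is due to Alon, Goldreich and Mansour [9], and O'Donnell and Zhao [10] measure the cost of such corrections in $L^2$. The scale-by-scale subtraction in Section 5 is modelled on counterterms in renormalization.

## 2. Problem statement

We use the scalar system of [1, Section 4]:
$$dx=a(\xi(t))x\,dt+b(\xi(t))x\,dw,\qquad \Delta x(t_k)=g(t_k,\xi(t_k-),\eta_k,x(t_k-)),\qquad x(0)=x_0. \tag{1}$$
The times $0<t_k\uparrow t^*<\infty$ are deterministic. The finite Markov chain $\xi$, the Markov chain $(\eta_k)$ and the Wiener process $w$ are independent, and the initial states of the chains are fixed. The solution is continued by $x(t^*)=x(t^*-)$ when this limit exists. We assume that
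$$a(y)-\tfrac12b(y)^2<0,\qquad g(t_k,y,h,0)=0,\qquad |g(t_k,y,h,x)-g(t_k,y,h,x')|^2\le L_k|x-x'|^2. \tag{2}$$

**Definition 1.** System (1) is *stable* if, for each $x_0$, almost surely $x(t^*-)$ exists in $\mathbb R$ and $x(t)\to0$ as $t\to\infty$, and if $\sup_t|x(t)|\to0$ in probability as $x_0\to0$.

**Definition 2.** Random functions $G_k$ are *uncorrelated of order $q$* if their values are centered, and every polynomial of degree at most $q$ in these values has the expectation it would have if the $G_k$ were independent, with unchanged marginal laws. For system (1) this refers to the functions $g(t_k,\cdot,\eta_k,\cdot)$.

Centered $q$-wise independent jumps have this property.

**Definition 3.** The *critical exponent* $\alpha_q$ is the infimum of those $\alpha$ for which every system (1)–(2) with $L_k=O(k^{-\alpha})$ and jumps uncorrelated of order $q$ is stable.

**Theorem 1.** *For every integer $q\ge2$,*
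$$\frac{2}{2-q^{-\log_23}}\le\alpha_q\le\frac{2}{2-3^{-\lfloor\log_2q\rfloor}}.$$
*In particular, $\alpha_{2^s}=1+1/(2\cdot3^s-1)$, and $\frac12q^{-\log_23}\le\alpha_q-1\le2q^{-\log_23}$ for all $q\ge2$.*

The upper bound is Theorem 2 and the lower bound is Theorem 3. Below, $c$ and $C$ are positive constants that may change from line to line.

## 3. Construction of a polynomial majorant

In this section $\gamma_1,\dots,\gamma_N$ are independent bounded random vectors, and polynomials are taken in their coordinates. A polynomial $F$ has the Hoeffding decomposition
$$F=\mathbf EF+\sum_{1\le e\le\deg F}F^{(e)},\qquad F^{(e)}=\sum_{k_1<\dots<k_e}f^{(e)}\big((k_1,\gamma_{k_1}),\dots,(k_e,\gamma_{k_e})\big).$$
Each $F^{(e)}$ is a polynomial of degree at most $\deg F$. Its kernel is symmetric, centered in each argument, and zero when two indices coincide. An argument $(k,v)$ is integrated by summing over $k$ and averaging $v$ over the law of $\gamma_k$.

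A *split* of a kernel declares each argument to be frozen, an input or an output. Its norm is the supremum, over the frozen values, of the $L^2$ operator norm from inputs to outputs. A split is *trivial* if all arguments are inputs or all are outputs; its norm is then the $L^2$ norm of the kernel. Let $\|F\|_*$ be the largest norm of a nontrivial split of a kernel of $F$. If polynomials $F_t$ depend on disjoint sets of indices, the kernels of their sum are block diagonal, so
$$\Big\|\sum_tF_t\Big\|_*\le\max_t\|F_t\|_*. \tag{3}$$

**Lemma 1.** *Let $(F_x)$ be finitely many centered polynomials of degree at most $d$, with $\sum\mathbf EF_x^2\le M$ and $\sum\|F_x\|_*^2\le1$. There is a polynomial $V\ge0$ of degree at most $2d$, in the same variables, such that*
$$\mathbf EV\le M,\qquad \operatorname{Var}V\le C_dM,\qquad \|V\|_*\le C_d,$$
*and, for every real vector $u$,*
$$\Big(\sum u_xF_x\Big)^2\le V\cdot\Big(d|u|^2+\mathbf E\Big(\sum u_xF_x\Big)^2\Big). \tag{4}$$

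*Proof of Lemma 1.* Let $\Gamma_e$ be the covariance matrix of the vector $F^{(e)}=(F_x^{(e)})_x$. Put
$$V=\sum_e|(I+\Gamma_e)^{-1/2}F^{(e)}|^2.$$
Then $\mathbf EV\le M$, and (4) is the Cauchy–Schwarz inequality.

Let $f$ be the kernel of $(I+\Gamma_e)^{-1/2}F^{(e)}$, with $x$ regarded as one more argument that is never frozen. Then $\|f\|_2^2\le e!M$. Every nontrivial split of $f$ has norm at most $\sqrt{e!}$. Indeed, if the split stays nontrivial without $x$, its norm is at most $(\sum\|F_x\|_*^2)^{1/2}$. Otherwise it separates $x$ from all other arguments, and we use $\|\Gamma_e(I+\Gamma_e)^{-1}\|\le1$.

Expand the square. In each variable common to its two factors, separate the mean from the centered part. Each kernel of $V$ is then a sum of boundedly many terms obtained from
$$U(z,i,i')=\int f(c,z,i)f(c,z,i')\,dc .$$
Here $c$ consists of $x$ and the averaged arguments, $z$ lists the other common arguments, and $i,i'$ are lists of equal length. The terms arise from $U$ by permuting arguments, centering in $z$, and inserting factors $1_{k\ne k'}$ between $i$ and $i'$. These operations increase split norms by bounded factors. For the last one, write $1_{k=k'}=\mathbf E\epsilon_k\epsilon_{k'}$ with independent signs.

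Fix a split of a nonconstant term $U$. Its operator is a composition of two operators.

- The first factor takes its private inputs, is diagonal in the common inputs, and produces $c$ and all its outputs.
- The second factor takes $c$ and all its inputs, is diagonal in the common outputs, and produces its private outputs.

Diagonal arguments count as frozen, so the norm is at most a product of two split norms of $f$. The first of these splits is trivial only if all arguments of that factor outside $c$ are outputs of $U$. The second is trivial only if all its arguments outside $c$ are inputs of $U$.

Each factor has an argument outside $c$. Hence, for a nontrivial split of $U$, one of the two orders of the factors makes both splits nontrivial. For a trivial split of $U$, exactly one of them is trivial. This gives $\|V\|_*\le C_d$ and $\operatorname{Var}V\le C_dM$. ∎

## 4. Stability of a system with uncorrelated jumps

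**Lemma 2.** *Let $q=2^s$, $s\ge1$, and fix a sufficiently small $\varepsilon>0$. Let $K$ be a sufficiently large power of two, let $\ell=K^{-3^s}$, and let $N$ be the largest power of two not exceeding $\ell^{-2+5\varepsilon}/K$. Suppose that $G_1,\dots,G_N$ are $\ell$-Lipschitz, vanish outside $[-2,2]$, and are uncorrelated of order $q$. Then, for any random $x_0$, the recursion $x_k=x_{k-1}+G_k(x_{k-1})$ satisfies*
$$\mathbf E\max_{k\le N}|x_k-x_0|\le\ell^\varepsilon .$$

*Proof of Lemma 2.* We may assume $|x_0|\le2$, and then the path stays in $[-2,2]$. Put $\Lambda=\ln(1/\ell)$ and $r_*=K^{-q}=\ell^{(2/3)^s}$. For a dyadic interval $J=(j,j+n]$ with halves $J^-,J^+$, define
$$S_J=\sum_{k\in J}G_k,\qquad \omega_J=\max_{k\in J}|x_k-x_j|,\qquad E_J=S_{J^+}(x_{j+n/2})-S_{J^+}(x_j),$$
with $E_J=0$ if $n=1$.

By Definition 2 and the moment bound for independent sums, $\|S_J(x)-S_J(y)\|_q\le C\ell\sqrt n\,|x-y|$. By Fatou's lemma, $B_J=\|S_J'\|_{L^q(\mathbb R)}$ satisfies $\|B_J\|_q\le C\ell\sqrt n$. Moreover $\sup|S_J|\le CB_J$, and
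$$|E_J|\le\min\big(n\ell\,\omega_{J^-},\;B_{J^+}\omega_{J^-}^{1-1/q}\big). \tag{5}$$
Bisection gives $x_{j+n}-x_j=S_J(x_j)+\sum_{I\subseteq J}E_I$, the sum being over dyadic intervals. An initial segment of $J$ is a union of dyadic intervals of different lengths. Bounding the maximum of $\sup|S_I|$ over each length by the $\ell^2$ sum, we obtain
$$\omega_J\le\Sigma_J+\sum_{I\subseteq J}|E_I|,\qquad\text{where}\quad\|\Sigma_J\|_2\le C\Lambda\ell\sqrt n. \tag{6}$$

*Step 1: the path is diffusive on short intervals.* We claim that
$$\|\omega_J\|_2\le\ell^{1-\varepsilon}\sqrt n\qquad\text{if }\ \ell\sqrt n\le r_*. \tag{7}$$
Assume this for shorter intervals. For $I\subseteq J$ of length $n'$, (5) and Hölder's inequality give
$$\|E_I\|_2\le C\min\big(n'\ell\|\omega_{I^-}\|_2,\ \ell\sqrt{n'}\,\|\omega_{I^-}\|_2^{1-2/q}\big)\le Cn'\ell^{2-\varepsilon-2/(q+2)}.$$
The sum in (6) therefore has norm at most $C\Lambda r_*\ell^{-2/(q+2)}\cdot\ell^{1-\varepsilon}\sqrt n$. Since $(2/3)^s>2/(2^s+2)$, (7) follows.

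*Step 2: repeated squaring.* Put $e(n)=N^{-1}\sum_{|J|=n}\mathbf E|E_J|$. We prove that
$$e(n)\le C\ell^{2-2\varepsilon}K\qquad\text{if }\ \ell\sqrt n\le r_*. \tag{8}$$
For $n\le K^2$ this follows from (5) and (7). Otherwise let $r_0$ be the power of two in $[\ell\sqrt n,2\ell\sqrt n)$. Put $n_0=n$ and $M_1=K^2$, and define for $1\le i\le s$
$$m_i=\min(M_i,r_*/r_{i-1}),\qquad r_i=m_ir_{i-1},\qquad n_i=m_i^2n_{i-1},\qquad M_{i+1}=M_i^2m_i.$$
Then $m_{i+1}\le m_i^3$, $\ell\sqrt{n_i}\le r_i\le r_*$ and $n_i\le N$. We also have
$$M_sr_{s-1}\ge1. \tag{9}$$
Indeed, if $m_i=M_i$ for all $i<s$, then $M_i=K^{2\cdot3^{i-1}}$ and $M_sr_{s-1}\ge\ell K\cdot K^{3^s-1}=1$. Otherwise $r_{s-1}=r_*$ and $M_s\ge K^q$.

We now construct polynomials in the vectors $\gamma_k=(G_k(j\ell))_j$. For each dyadic time interval $T$ of length $n_{i-1}$ and dyadic $X\subset[-2,2]$ of length $r_i$, there will be a polynomial $V_i(T,X)\ge0$, of degree at most $2^i$ in $(\gamma_k)_{k\in T}$, with
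$$\mathbf EV_i\le m_i,\qquad\operatorname{Var}V_i\le Cm_i,\qquad\|V_i\|_*\le C. \tag{10}$$
These quantities are computed for independent $\gamma_k$. The expectation is also the true one, because $2^i\le q$.

For $i=1$, apply Lemma 1 to the increments of $S_{T^+}$ over the intervals of the grid $\ell\mathbb Z$ in $X$, each divided by $\ell\sqrt{n\ell r_0}$. The two sums in its hypothesis are at most $m_1$ and $m_1/n\le1$. By (4), for grid points $y,y'$ of the closed interval $X$,
$$|S_{T^+}(y)-S_{T^+}(y')|\le\ell\sqrt{nV_1(T,X)}\,(r_0+|y-y'|). \tag{11}$$

Given $V_i$, define for $|T|=n_i$
$$F(T,X)=c\,m_i^{-3/2}\sum_{T'\subseteq T,\ |T'|=n_{i-1}}\big(V_i(T',X)-\mathbf EV_i(T',X)\big).$$
For small $c$, (3) and (10) give $\operatorname{Var}F\le1$ and $\|F\|_*\le m_i^{-3/2}$. An interval $X'$ of length $r_{i+1}$ contains $m_{i+1}\le m_i^3$ intervals $X$. Lemma 1 applied to these gives $V_{i+1}(T,X')$, satisfying (10) and $F(T,X)^2\le CV_{i+1}(T,X')$.

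Let $V_i^*(T)$ be the maximum of $V_i(T,X)$ over the $X$ that meet the convex hull of the path on $T$, its starting point included. Let $\Phi_i$ be the average over $T$ of $\mathbf EV_i^*(T)/M_i$, under the true law. For $|T|=n_i$, at most $3+2\omega_T/r_i$ intervals of length $r_i$ meet this hull. Hence
$$m_i^{-2}\sum_{T'\subseteq T}V_i^*(T')\le(3+2\omega_T/r_i)\Big(m_i+C\sqrt{V_{i+1}^*(T)/m_i}\Big).$$
By (7) and Cauchy–Schwarz, $\Phi_i\le C\ell^{-\varepsilon}(1+\sqrt{\Phi_{i+1}})$. Summing $V_s$ over all $X$ and using (9) gives $\Phi_s\le4$. Therefore $\Phi_1\le C\ell^{-2\varepsilon}$.

Round the two arguments in $E_J$ to the grid, cut the segment between them at multiples of $r_1$, and apply (11). This yields
$$|E_J|\le C\ell\sqrt{nV_1^*(J)}\,(r_0+\omega_J)+Cn\ell^2 .$$
Cauchy–Schwarz, (7) and $M_1=K^2$ now give (8).

*Step 3: long intervals.* Put $v=\ell^{2-3\varepsilon}K$, so that $Nv\le\ell^{2\varepsilon}$. We show by induction that $e(n)\le v$ for all $n\le N$. By (8) we may assume $\ell\sqrt n>r_*$. By (6), the average of $\mathbf E\omega_I$ over $|I|=n/2$ is at most $C\Lambda(\ell\sqrt n+nv)$. Then (5) and the inequalities of Hölder and Jensen give
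$$e(n)\le C\Lambda\ell n^{-1/2}\big[(\ell\sqrt n)^{1-1/q}+(nv)^{1-1/q}\big]\le C\Lambda(\ell^2K+\ell\sqrt v)\le v.$$
Finally, (6) gives $\mathbf E\omega_{(0,N]}\le C\Lambda(\ell\sqrt N+Nv)\le\ell^\varepsilon$. ∎

**Theorem 2.** *Suppose that (2) holds, the jumps are uncorrelated of order $2^s$ for some $s\ge1$, and $L_k=O(k^{-\alpha})$ with $\alpha>2/(2-3^{-s})$. Then system (1) is stable.*

*Proof of Theorem 2.* Let $\mathcal E(t)>0$ solve (1) without jumps, with $\mathcal E(0)=1$. By (2), $\mathcal E(t)\to0$ almost surely. On $[t_k,t_{k+1})$ we have $x(t)=\mathcal E(t)x_k$, where
$$x_k=x_{k-1}+G_k(x_{k-1}),\qquad G_k(x)=\mathcal E(t_k)^{-1}g(t_k,\xi(t_k-),\eta_k,\mathcal E(t_k)x).$$
Given $(\xi,w)$, these functions are $\sqrt{L_k}$-Lipschitz and uncorrelated of order $2^s$.

Fix $x_0\ne0$ and a large $j_0$, and put $R=2|x_0|\prod_{k\le2^{j_0}}(1+\sqrt{L_k})$. Then $|x_k|\le R/2$ for $k\le2^{j_0}$. For later $k$, divide the state by $R$ and use the jumps $G_k(R\pi(x))/R$. Here $\pi(x)=x$ on $[-1,1]$, $\pi=0$ outside $[-2,2]$, and $\pi$ is linear in between.

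On the block $2^j<k\le2^{j+1}$, Lemma 2 applies with $\ell\asymp2^{-j\alpha/2}$, after padding with zero jumps. Indeed, $N\asymp\ell^{-(2-3^{-s})+5\varepsilon}\ge2^j$ if $\varepsilon$ is small. So the oscillations over the blocks $j\ge j_0$ have a sum with expectation at most $C2^{-cj_0}$.

With probability at least $1-C2^{-cj_0}$ this sum is below $1/2$. In that case the cutoff never acts, $x_k$ converges, and $\sup|x_k|\le R$. Letting $j_0\to\infty$ proves almost sure convergence. Letting first $x_0\to0$ and then $j_0\to\infty$ proves the remaining part of Definition 1. ∎

## 5. Model example

**Theorem 3.** *Let $q\ge2$ and $1<\alpha<2/(2-q^{-\log_23})$. Let $a<0$ be any constant, let $b=0$, and let the times $t_k\uparrow t^*$ be arbitrary. There are a countable Markov chain $(\eta_k)$ and jumps uncorrelated of order $q$, satisfying (2) with $L_k=k^{-\alpha}$, with the following property. With probability at least $1/2$,*
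$$\lim_{t\uparrow t^*}x(t)=+\infty\qquad\text{for all }x_0=e^{-n},\ n\in\mathbb N .$$
*The jumps are linear in a family of $q$-wise independent uniform signs.*

The example uses two kinds of jumps. *Stirring* jumps make $\ln x$ perform a random walk. A *pumping* jump has one sign in each small cell of the $\ln x$ axis, and the signs next to the solution are set to $+1$. This creates correlations. We cancel those of degree $d$ by opposite correlations placed about $R_d$ cells away. Once the walk has blurred the position over that distance, the two cannot be told apart.

### 5.1. Notation

Fix $\beta\in(\log_23,2)$ with $\alpha<2/(2-q^{-\beta})$. The function $(1+t)^\beta-2t^\beta-1$ is concave on $[0,1]$ and nonnegative at both ends. Hence
$$2i^\beta+i'^\beta\le(i+i')^\beta\qquad(0\le i\le i'). \tag{12}$$
Next fix a small $\varepsilon>0$. Then choose even integers $A_q,N_q,A_{q-1},N_{q-1},\dots,A_1,N_1$ in this order, each large in terms of all previous choices.

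The integer $\lambda$ tends to infinity. The symbol $\lesssim$ hides a fixed power of $\ln\lambda$, and *negligible* means $O(\lambda^{-A})$ for every $A$. The exponent $C_0$ depends only on $q$. Put
$$R_d=\lambda^{d^\beta-1},\qquad Q=\lceil\lambda^{5\varepsilon}R_q\rceil,\qquad\ell=1/(\lambda Q).$$

We use hypercontractivity [11, Theorem 9.21]: a polynomial $P$ of degree $n$ in independent uniform signs satisfies $\|P\|_r\le(r-1)^{n/2}\|P\|_2$ for $r\ge2$. Taking $r=\ln^2\lambda$ shows that, for bounded $n$, $|P|\lesssim\|P\|_2$ outside an event of negligible probability.

Time is a sequence of *slots*. A stirring slot $k$ carries a sign $\zeta_k$ and a step length, and moves a position by their product. The position before slot $k$ is $X_k\in\mathbb R$. A pumping slot $k$ carries a sign $\sigma_z$ at each *site* $z=(k,y)$, $y\in\mathbb Z$, and does not move the position. Slots are grouped as follows.

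- A *core* or *window* of level $0$ is one pumping slot.
- For $1\le j\le q/2$, a core of level $j$ is a run of windows of level $j-1$, of total length $\asymp\lambda^2R_j^2$. A window of level $j$ is such a core between two *buffers*. Each buffer has an even number $\asymp\lambda^{2+2\varepsilon}R_j^2$ of stirring slots, with step $1/(2\lambda)$.
- A *stage* begins with one buffer, in which each step $2^i/(2\lambda)$, $1\le2^i\le\lambda^{1+\varepsilon}R_q$, occurs $2\lceil\lambda^\varepsilon\rceil$ times. It continues with a run of windows of level $\lfloor q/2\rfloor$, of total length $N\asymp\ell^{-2}\lambda^{-1+(q+1)\varepsilon}$.

A stage has at least $cN\lambda^{-q\varepsilon}$ pumping slots.

For a set $S$ of sites, write $\sigma_S=\prod_{z\in S}\sigma_z$, and let $S+y$ be its spatial shift. Call $S$ *admissible* if, for each $1\le i\le|S|/2$, no window of level $i$ contains between $1$ and $i$ of its points. An admissible set of size $d\le q$ lies in a single core of level $\lfloor d/2\rfloor$.

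### 5.2. The law of one stage

**Lemma 3.** *For large $\lambda$ and every initial position, there is a law for the stirring signs of a stage and signs $\sigma_{k,y}$, $y\in\mathbb Z/Q\mathbb Z$, under which they are uniform and $q$-wise independent. With probability at least $1-1/\lambda$, the position stays within $Q/10$ of its initial value, and*
$$\sigma_{k,\lfloor X_k\rfloor}=\sigma_{k,\lfloor X_k\rfloor+1}=1\quad\text{in every pumping slot.} \tag{13}$$

*Proof of Lemma 3.* Until Step 5, the $\zeta_k$ are independent and uniform, $\mathbf E$ refers to them, and $y$ ranges over $\mathbb Z$.

*Step 1: a signed density.* Given $\zeta$, we define a signed density for $\sigma$ with respect to the uniform law. It is a product of *factors* on disjoint sets of sites. A factor of degree $d\le q$ is attached to a core of level $\lfloor d/2\rfloor$. It has the form $1+\sum\kappa_S\sigma_S$, summed over admissible sets of size $d$. It depends only on the starting position and the stirring signs of that core.

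We need extrapolation weights. Let $Y$ be a set of at least $p/2$ integers in $[y_0,y_0+p)$. Average over $y\in Y$ the Lagrange formula with nodes $y,y+p,\dots,y+np$. This gives weights with
$$\sum_yc(y)f(y)=f(0)\quad(\deg f\le n),\qquad|c(y)|\le C_n(1+|y_0|/p)^n/p. \tag{14}$$

For degree $1$, take $n=N_1$ and a large constant $p=y_0$. Put $\varphi=1_{\{0,1\}}-c*1_{\{0,1\}}$. Then $|\varphi|\le1$, $\varphi(0)=\varphi(1)=1$, and the moments of $\varphi$ vanish up to order $N_1$. The factors are $1+\varphi(y-\lfloor X_k\rfloor)\sigma_{k,y}$, for the sites at which the coefficient is nonzero.

Now let $d\ge2$, and let $I$ be a core of level $j=\lfloor d/2\rfloor$ starting at position $u$. The factors of lower degree inside $I$ use only sites within distance $C\lambda R_j^2+CR_{d-1}\ln\lambda=o(R_d)$ of $u$. Let $F_S^-$ be the coefficient of $\sigma_S$ in their product. For fixed $u$, let $P_S$ be the orthogonal projection of $F_S^-$ onto polynomials of degree at most $N_d$ in the stirring signs of $I$.

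Take the power of two $p\in[R_d,2R_d)$. Consider the admissible sets $S$ of size $d$ in $I$ that lie within $p/16$ of $u$. The *class* of $S$ is the least $\rho\in\{1,2,4,\dots\}$ exceeding its spatial diameter. Give each class its own interval of length $(N_d+3)p$, placing these intervals consecutively from $\lfloor u\rfloor+p$. Cut the interval of class $\rho$ into pieces of length $4\rho$. A piece times the pumping slots of $I$ is a *box*.

Among $p$ consecutive shifts that keep $S$ in its interval, at least half put it inside a box. So (14), with $n=N_d$, gives weights $|c_S(y)|\lesssim1/R_d$ supported on such shifts. To each box $\mathcal B$ attach the factor
$$1-\sum_{S,y:\ S+y\subset\mathcal B}c_S(y)P_S\,\sigma_{S+y}.$$
Make all choices commute with integer shifts of $u$.

Let $F_S$ be the coefficient of $\sigma_S$ in the full product. For admissible $S$ of size $d$ in $I$, we have $F_S=F_S^--\sum_yc_{S-y}(y)P_{S-y}$. By (14), for every starting position,
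$$\sum_yy^i\,\mathbf E[F_{S+y}P]=0\qquad(0\le i\le N_d,\ \deg P\le N_d), \tag{15}$$
where $P$ is any polynomial in the stirring signs of $I$. This also holds for $d=1$.

*Step 2: size of the coefficients.* For $z=(k,y)$ and $z'=(k',y')$, put
$$\langle z,z'\rangle=1+|y-y'|+\sqrt{|k-k'|}/\lambda .$$
Let $\tau(S)$ be the maximum, over spanning trees on $S$, of the product of $\langle z,z'\rangle^{-1}$ over the edges. We prove by induction on $d=|S|$ that, uniformly in the starting position,
$$\|\kappa_S\|_2\lesssim\tau(S)/R_d. \tag{16}$$
The case $d=1$ is clear. Work in the core $I$, and put $Z_k=(k,X_k)$. Let $o$ be the value of $Z_k$ at the start of $I$. All distances are at most $\lambda^{C_0}$, so negligible errors can be absorbed.

For $k\le k'$ we have
$$\mathbf E\big[\langle z,Z_{k'}\rangle^{-1}\,\big|\,X_k\big]\lesssim\langle z,Z_k\rangle^{-1}. \tag{17}$$
To see this, let $\nu=1+\sqrt{k'-k}/\lambda$. If $\langle z,Z_k\rangle\ge4\nu\ln\lambda$, the two distances are comparable outside an event of negligible probability. Otherwise, note that at least $c(k'-k)-C\lambda^2$ of the intermediate slots are stirring slots. So the increment gives mass at most $C/\nu$ to any unit interval, and the left side of (17) is $\lesssim1/\nu$.

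The triangle inequality gives
$$\frac1{\langle z,Z\rangle\langle z',Z\rangle}\le\frac1{\langle z,z'\rangle}\Big(\frac1{\langle z,Z\rangle}+\frac1{\langle z',Z\rangle}\Big).$$
Use this and (17) alternately, from the last slot backwards. For at most $q$ sites $z_i=(k_i,y_i)$ we get
$$\mathbf E\prod_i\langle z_i,Z_{k_i}\rangle^{-1}\lesssim\tau(\{z_i\}\cup\{o\}). \tag{18}$$

Now $|F_S^-|\le\sum\prod|\kappa_{S'}|$, summed over the partitions of $S$ into smaller sets $S'$. By the induction hypothesis and the location of the boxes, $|\kappa_{S'}|\lesssim\tau(S')/\langle z,Z_k\rangle$ for any $z=(k,y)\in S'$, outside an event of negligible probability. That event contributes negligibly, since all fixed moments of the $\kappa_{S'}$ are $\lesssim1$. Applying (18) and joining the trees gives $\mathbf E|F_S^-|\lesssim\tau(S\cup\{o\})$.

Since $\|P_S\|_2^2=\mathbf E[F_S^-P_S]$, hypercontractivity now yields
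$$\|P_S\|_2\lesssim\tau(S\cup\{o\})\le C\tau(S)\sum_{z\in S}\langle z,o\rangle^{-1}.$$
For the last inequality, reattach the neighbors of $o$ in a tree to the nearest of them. Thus $\sum_y\|P_{S-y}\|_2\lesssim\tau(S)$, which proves (16).

*Step 3: the box factors are close to $1$.* Fix a box of class $\rho$ and degree $d\ge2$, with $j=\lfloor d/2\rfloor$. We bound $\sum\tau(S)^2$ over the admissible sets of this size and class in the box.

First fix their slots $k_1\le\dots\le k_d$ and a spanning tree. For an edge joining slots $k,k'$, put $\nu=1+\sqrt{|k-k'|}/\lambda\le CR_j$. Summing its squared weight over its spatial increment gives at most $C/\nu$. The first point has $4\rho$ possible locations. If $\rho>1$, some edge has spatial length at least $\rho/(2d)$, and the sum for that edge is at most $C/\rho$. So the whole spatial sum is at most $CR_j\prod\nu^{-1}$. On a line, consecutive points form a minimal spanning tree, so this is at most
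$$CR_j\prod_{i<d}\big(1+\sqrt{k_{i+1}-k_i}/\lambda\big)^{-1}.$$

Next sum over the slots. There are $O(\lambda^2R_j^2)$ choices of $k_1$. Split the list of slots at its largest gap, and repeat in each part, obtaining a binary tree. Suppose a node has parts of sizes $i\le i'$. Its smaller part is separated from all other points by at least the gap at that node. Admissibility forces this gap to be shorter than a window of level $i$. Summing over the gap therefore contributes at most $C\lambda^{2+\varepsilon}R_i=C\lambda^{1+\varepsilon+i^\beta}$.

By (12) and induction on the binary tree, $d+\sum_{\rm nodes}i^\beta\le d^\beta$. Collecting the powers of $\lambda$, we find
$$R_d^{-2}\sum\tau(S)^2\le C\lambda^{-2d^\beta+3j^\beta+d+\sum i^\beta+d\varepsilon}\le C\lambda^{3j^\beta-d^\beta+d\varepsilon}\le\lambda^{-c}, \tag{19}$$
because $d\ge2j$ and $2^\beta>3$.

*Step 4: cancellation.* Let $W$ be a window of level $i\ge1$, with displacement $D_W$. Let $F_S^W$ be the coefficient of $\sigma_S$ in the product of the factors attached to cores inside $W$. We claim that, for every starting position and every $v$,
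$$\big|\mathbf E[F_S^W\zeta_T1_{\{D_W=v\}}]\big|\le\lambda^{-A_i}\qquad(1\le|S|\le i,\ |T|\le A_i). \tag{20}$$
Here $\zeta_T$ is a product of stirring signs of $W$. We claim the same for the whole stage, with $i=q$ and without the indicator. The proof is by induction on $i$.

Suppose first that $S$ is not admissible. Then some window $W'$ of level $i'<i$ has $1\le|S\cap W'|\le i'$. Each monomial in a factor attached to a core containing $W'$ has either no sites or more than $i'$ sites in $W'$. Hence $F_S^W=F_{S\cap W'}^{W'}H$, where $H$ comes from the factors not attached inside $W'$.

Fix a value of $D_{W'}$, and use it to compute all later starting positions. Then $H$ becomes a polynomial of degree at most $qN_{i'+1}$ in the stirring signs of $W'$. Its coefficients depend on the other signs and have $L^2$ norms $\lesssim1$, by (16) and hypercontractivity. Condition on those other signs, and apply (20) for $W'$ to each monomial and each value of $D_{W'}$. The total is $\lesssim\lambda^{C_0(1+qN_{i'+1})-A_{i'}}$. This suffices, by the order in which the constants were chosen.

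Suppose now that $S$ is admissible, of size $d\le i$, and lies in the core $I$ of level $\lfloor d/2\rfloor$. Then $F_S^W=F_S$. Condition on all signs outside $I$ and the buffers of $W$. For a buffer with displacement $U$, let $p(u)=\mathbf E[\zeta_{T'}1_{\{U=u\}}]$, $u\in\lambda^{-1}\mathbb Z$, where $T'$ is the part of $T$ in that buffer.

The Fourier transform of $p$ is bounded by the product of $|\cos(\theta\cdot\text{step})|$ over the slots outside $T'$. It is therefore negligible for $\lambda^{-\varepsilon/2}/R_i\le|\theta|\le\pi\lambda$. For the buffer of a stage, use a step with $|\theta|\cdot\text{step}\in[\pi/4,\pi/2]$. By Fourier inversion, $p$ agrees, up to a negligible error, with a smooth function whose $r$-th derivative is bounded by $(\lambda^{\varepsilon/2}R_i)^{-r}$.

Let $p,p'$ correspond to the first and last buffers, with $p'=1$ for a stage. Write $U=u_0-y$ with $y\in\mathbb Z$. Here $u_0$ runs over $\lambda$ residues, chosen so that for $U=u_0$ the core $I$ starts within distance $1$ of a site of $S$. By shift invariance, the expectation in (20) is a sum over $u_0$ of terms
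$$\sum_y\mathbf E\big[F_{S+y}\,\zeta_{T\cap I}\,p(u_0-y)\,p'(v'+y-D_I)\big].$$
In each term the constant $v'$ and the starting position of $I$ are fixed.

Only $|y|\lesssim R_d$ contributes, and every fixed $L^r$ norm of $D_I$ is $O(R_i)$. Expand $pp'$ in $(y,D_I)$ to order $N_d/2$. The polynomial terms vanish by (15). The remainder totals $\lesssim\lambda^{C_0-\varepsilon N_d/4}$. Since $N_d$ was chosen after $A_i$, this proves (20).

*Step 5: a probability law.* Outside a set of $\zeta$ of negligible probability, the position stays within $Q/10$ of its start, and $|\kappa_S|\lesssim\tau(S)/R_{|S|}$ for all $S$. Discard the exceptional $\zeta$. All sites used now lie in a fixed interval of $Q$ integers, which we identify with $\mathbb Z/Q\mathbb Z$.

The factors of degree $1$ are nonnegative. By (19) and hypercontractivity in $\sigma$, the negative part of each box factor has negligible integral. There are polynomially many factors, on disjoint sets of sites, so the same holds for their product. Replace the product by its positive part.

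We obtain a nonnegative density $f$ for all the signs, supported where (13) holds. Its mass differs negligibly from $1$. By (20), its Fourier coefficients of degrees $1,\dots,q$ are $O(\lambda^{-A_q})$; those that involve only stirring signs are negligible. Following [9], normalize
$$f+\sum_{1\le|U|\le q}\big(|\hat f(U)|-\hat f(U)\chi_U\big),$$
where $\chi_U$ is the product of the signs in $U$. This density is nonnegative, and all its coefficients of degrees $1,\dots,q$ vanish. The added mass is $O(\lambda^{C_0-A_q})=o(1/\lambda)$. ∎

### 5.3. The unstable system

*Proof of Theorem 3.* Concatenate stages with rapidly increasing parameters $\lambda_1,\lambda_2,\dots$, where $\sum1/\lambda_i\le1/2$. Slot $k$ gives the $k$-th jump. In a stirring slot with step $r$, put
$$G_k(x)=\zeta_k\tanh(r/Q)\,x.$$
This adds $\zeta_kr/Q-\ln\cosh(r/Q)$ to $\ln x$. In a pumping slot put $G_k(0)=0$ and
$$G_k(x)=\frac{\ell x}{3Q}\,\psi_k\big(Q(\ln|x|-\mu_k)\big).$$
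Here $\psi_k$ is the $Q$-periodic piecewise linear function with $\psi_k(y)=\sigma_{k,y}$ at the integers. The number $\mu_k$ is deterministic. It is the sum of $-\ln\cosh(r/Q)$ over earlier stirring slots and of $\ln(1+\ell/(3Q))$ over earlier pumping slots.

Start each stage at the position equal to its value of $Q$ times the sum of all earlier terms $\zeta_kr/Q$. Given the past, draw its signs by Lemma 3. Conditioning on the stages in turn shows that the entire family of signs is uniform and $q$-wise independent. Each $G_k$ is linear in the signs of slot $k$, so the $G_k$ are uncorrelated of order $q$.

We check the Lipschitz constants. If the $\lambda_i$ grow fast enough, the initial buffer of a stage has indices $k\le\lambda^{3\varepsilon}$. Its constants are at most $\lambda^{-4\varepsilon}\le k^{-\alpha/2}$. The other slots have $k\le2N$ and constants at most $\ell$. Since $N\le\ell^{-(2-q^{-\beta})-C_0\varepsilon}$, we get $\ell\le(2N)^{-\alpha/2}$ for small $\varepsilon$.

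With probability at least $1/2$, the event of Lemma 3 occurs in every stage. On this event, let $\ln x_0\in\mathbb Z$ and $x_k=x_{k-1}+G_k(x_{k-1})$. By induction and (13),
$$Q(\ln x_{k-1}-\mu_k)\equiv X_k\pmod Q,$$
and each pumping jump multiplies the state by $1+\ell/(3Q)$. The pumping jumps of one stage thus raise $\ln x$ by at least $cN\lambda^{-q\varepsilon}\ell/Q\ge c\lambda^\varepsilon$. At any moment of the stage, its stirring jumps have lowered $\ln x$ by at most $1/10+o(1)$. Hence $x_k\to\infty$.

Finally, let $\eta_k$ be the list of all signs in the first $k$ slots. This is a Markov chain on a countable set. Put $g(t_k,y,\eta_k,x)=e^{at_k}G_k(e^{-at_k}x)$, and $g(t_k,y,h,\cdot)=0$ for lists $h$ of other lengths. Then (2) holds, and $x(t)=e^{at}x_k$ on $[t_k,t_{k+1})$. ∎

## 6. Discussion

The exponent $\log_23$ has the same source in both proofs. Averaging over $M$ cells reduces the squared size of a correlation by a factor $M$. The solution needs time $M^2$ to diffuse across those cells, and the correlation accumulates during that time. A correlation of squared size $M^2$, which is the most that can be cancelled within $M$ cells, thus grows to $M^3$. Each doubling of the degree cubes the scale.

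The system of Theorem 3 satisfies the growth and Lipschitz conditions (4)–(6) of [1], including $\sum L_k<\infty$. So the Lyapunov hypothesis of [1, Theorem 2] cannot be replaced by a stable drift together with jumps uncorrelated of any finite order. Letting the jumps act on one coordinate gives the same lower bound in every dimension.

Several cases are not decided here: the endpoint $\alpha=\alpha_q$, the exact value of $\alpha_q$ between powers of two, and the critical exponents in higher dimensions. Also, each pumping jump uses many signs, so we do not claim that the maps $G_k$ themselves are $q$-wise independent. For that narrower class, only the upper bound is proved.

## 7. Conclusion

For scalar systems with a concentration point, centered jumps that imitate independence up to order $q$ must decay polynomially faster than independent ones to guarantee stability. The extra exponent is of order $q^{-\log_23}$, and it equals $1/(2\cdot3^s-1)$ when $q=2^s$.

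## References

1. T. Lukashiv, I. V. Malyk, M. Chepeleva, P. V. Nazarov, Stability of stochastic dynamic systems of a random structure with Markov switchings in the presence of concentration points, arXiv:2305.11735; *AIMS Mathematics* 8 (2023), 24418–24433.
2. T. Lukashiv, I. Malyk, Existence and uniqueness of solution of stochastic dynamic systems with Markov switching and concentration points, *Int. J. Differ. Equ.* (2017), 7958398.
3. T. Lukashiv, I. V. Malyk, V. P. Satagopam, P. V. Nazarov, Stabilization of stochastic dynamic systems with Markov parameters and concentration point, *Mathematics* 13 (2025), 2307.
4. T. J. Lyons, D. Yang, The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example, arXiv:1109.1072.
5. I. Benjamini, G. Kozma, D. Romik, Random walks with $k$-wise independent increments, arXiv:math/0405601.
6. S. Narayanan, 3-wise independent random walks can be slightly unbounded, arXiv:1807.04910.
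7. M. Gubinelli, Controlling rough paths, *J. Funct. Anal.* 216 (2004), 86–140.
8. R. Adamczak, Moment inequalities for $U$-statistics, *Ann. Probab.* 34 (2006), 2288–2314.
9. N. Alon, O. Goldreich, Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, *Inform. Process. Lett.* 88 (2003), 107–110.
10. R. O'Donnell, Y. Zhao, On closeness to $k$-wise uniformity, *APPROX/RANDOM* 2018.
11. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
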